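\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\LB}{\mathrm{LB}}
\newcommand{\UB}{\mathrm{UB}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cov}{\operatorname{cov}}

\title{Instance-Optimal Branch-and-Bound for Partially Separable\\ Black-Box Global Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Expensive \textit{black-box} objectives are often sums of many low-dimensional blocks with shared variables. Fasiku and Tang recently proved that a decomposed \textit{branch-and-bound} method converges on such problems, provided that its models are valid and asymptotically tight. We give a method that needs only bounds on the Lipschitz constants of the block gradients, and we prove that it is \textit{instance-optimal}. Suppose that these bounds have some slack and that each block has a private variable with nonbinding bounds. Then the number of evaluations is within a constant factor of that of every algorithm that certifies $\epsilon$-global optimality, including algorithms designed for the instance. The constant depends only on the block dimension and the slack. It is independent of $\epsilon$, of the number $K$ of blocks, and of the number and pattern of the coupling variables. For the busiest block the factor is $O(\log K)$, and without the condition on private variables the factor for the total count is logarithmic in $1/\epsilon$. Both logarithms are shown to be unavoidable for deterministic algorithms.
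\end{abstract}

\section{Introduction}

\subsection{Background}

In parameter estimation and simulation-based design, the objective is frequently assembled from many simulations, each involving a few variables. A certificate of global optimality then needs a lower model for every simulation. The errors of these models add up, so an algorithm must decide both where to sample and how to divide the permissible error among the blocks. The best division varies over the domain and depends on the unknown objective.

Fasiku and Tang~\cite{FT} proposed a two-level method for this setting. It branches on the shared variables and refines the remaining ones uniformly. Their main result, \cite[Theorem~2]{FT}, establishes global convergence under three conditions: refinement is exhaustive, every fitted model satisfies a validity inequality, and the models become tight under refinement. The theorem does not bound the number of evaluations. We remove these conditions by changing the models and the branching rule, and we determine how many evaluations each instance requires.

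\subsection{Problem Description}

After rescaling the box, the problem is
\begin{equation}
f^\star=\min_{x\in[0,1]^n}f(x),\qquad f(x)=\sum_{k=1}^Kf_k(x_{S_k}),
\end{equation}
where the sets $S_k$ cover $\{1,\dots,n\}$ and may overlap arbitrarily. Block $k$ has domain $Z_k=[0,1]^{S_k}$ and dimension $n_k=|S_k|\in\{1,\dots,D\}$. A variable is \textit{private} if it occurs in only one block, and \textit{coupling} otherwise. Distances are Euclidean, and $\Delta(x)=f(x)-f^\star$.

\begin{assumption}[Smoothness]\label{as:smooth}
Each $f_k$ has an $L_k$-Lipschitz gradient on $Z_k$, where $L_k>0$ is known.
\end{assumption}

This is the smoothness class of~\cite{FT}, whose validity inequality also involves the Lipschitz constant of the gradient. We write $L_\Sigma=\sum_kL_k$.

A \textit{certified algorithm} is a deterministic procedure that receives $(S_k,L_k)_k$ and $\epsilon>0$ and evaluates individual blocks at adaptively chosen points. On every instance satisfying Assumption~\ref{as:smooth}, it must stop and return $\hat x$, $\LB$ and $\UB$ with
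\begin{equation}\label{eq:cert}
\LB\le f^\star\le f(\hat x)\le\UB\le\LB+\epsilon .
\end{equation}
Let $N=(N_1,\dots,N_K)$ count the evaluations of the blocks. Then $\|N\|_1$ is the total cost, and $\|N\|_\infty$ is the cost of the busiest block, which is the measure reported in~\cite{FT}. For $1\le q\le\infty$, let $\OPT_q=\OPT_q(f,\epsilon)$ be the least value of $\|N\|_q$ attained on $f$ by any certified algorithm. The algorithm attaining it may depend on $f$.

\subsection{Relevant Literature}

The models in~\cite{FT} come from the data-driven underestimators of Zhai and Boukouvala~\cite{ZB}, and branching on coupling variables alone goes back to work such as~\cite{CZ}. Bajaj and Hasan~\cite{BH} obtained valid black-box bounds from vertex values and a Hessian bound. Our cell models use the same principle. Refining each nonlinearity separately at the solution of a master problem is also an established approach~\cite{SSW,GKSW,AMP}, with convergence guarantees and, in~\cite{GKSW}, a worst-case iteration bound.

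Instance-dependent guarantees are known for a single Lipschitz function on a $d$-dimensional domain. Hansen, Jaumard and Lu~\cite{HJL} treated $d=1$. Bachoc, Cesari and Gerchinovitz~\cite{BCG} showed that, given slack in the Lipschitz bound, the optimal cost is of order $\int(\Delta+\epsilon)^{-d}$ up to a logarithm. Zhao~\cite{Zhao} recently removed that logarithm. These results have constants exponential in the full dimension, and they involve no division of error among blocks. Such a division does appear in stochastic combinatorial bandits. There, Chen et al.~\cite{Chen} bound the sample complexity by a convex allocation program and match it up to logarithms of the gap and of the number of feasible sets. Our functional~\eqref{eq:Phi} plays the role of their program.

We borrow several further devices. Paying for items until one becomes tight is the primal--dual idea of Bar-Yehuda and Even~\cite{BE}. Prices that are powers of the load, and adversaries that repeatedly halve a set of machines, come from online load balancing~\cite{Awerbuch,ANR}. Counting cells by integrating a Lipschitz size function is standard in mesh generation~\cite{Ruppert}.

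\subsection{Summary of Contributions}

\textbf{1. Finite termination with an explicit evaluation bound.}
Under Assumption~\ref{as:smooth} alone, the proposed algorithm is certified and uses logarithmically many rounds of parallel evaluations. Its total cost is at most $5(12\sqrt D)^D$ times the value of an error allocation problem (Theorem~\ref{th:conv}).

\textbf{2. Instance optimality independent of the coupling.}
Under two further assumptions, that value is also a lower bound for every certified algorithm, up to a constant. Hence $\|N\|_1\le C\,\OPT_1$, with $C$ independent of $K$, $n$, $\epsilon$ and the overlap pattern. A different parameter choice gives $\|N\|_\infty\le C(1+\ln K)\OPT_\infty$ (Theorem~\ref{th:opt}).

\textbf{3. Sharpness.}
The factor $\ln K$ is necessary. Dropping the assumption on private variables costs a factor $\log(2+L_\Sigma/\epsilon)$, which is also necessary for the total cost (Theorem~\ref{th:sharp}).

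Section~\ref{sec:pre} introduces the allocation problem and the cell models. Section~\ref{sec:alg} describes the algorithm, which is analyzed in Section~\ref{sec:theory}. Section~\ref{sec:ex} derives explicit rates, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection{The Error Allocation Problem}

Sampling block $k$ with spacing $h$ leaves an error of order $L_kh^2$. At a point $x$, a certificate can tolerate a total error of about $\Delta(x)+\epsilon$. Accordingly, a tuple of $1$-Lipschitz functions $h_k:Z_k\to(0,1]$ is called \textit{admissible} if
\begin{equation}\label{eq:adm}
\sum_{k=1}^KL_k\,h_k(x_{S_k})^2\le\Delta(x)+\epsilon\qquad\text{for all }x\in[0,1]^n .
\end{equation}
Define
\begin{equation}\label{eq:Phi}
J(h_k)=\int_{Z_k}h_k(z)^{-n_k}\,dz,\qquad
\Phi_q=\inf_{h\text{ admissible}}\bigl\|(J(h_1),\dots,J(h_K))\bigr\|_q .
\end{equation}
Note that $J(h_k)\ge1$. Small constant functions are admissible, so $\Phi_q$ is finite. This quantity is used only in the analysis.

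\subsection{Data-Driven Underestimation}

Let $Q\subseteq Z_k$ be a closed dyadic cube of side $w(Q)$, and let $I_Qf_k$ be the multilinear interpolant of $f_k$ at its vertices. Set
\begin{equation}\label{eq:model}
e(Q)=\tfrac14n_kL_kw(Q)^2,\qquad \ell_Q=I_Qf_k-\tfrac12e(Q).
\end{equation}
The following interpolation estimate is standard.

\begin{lemma}[Cell models]\label{lem:model}
Under Assumption~\ref{as:smooth}, $0\le f_k-\ell_Q\le e(Q)$ on $Q$.
\end{lemma}

\begin{proof}
For $z\in Q$, let $V$ be the random vertex of $Q$ with independent coordinates and mean $z$. Then $I_Qf_k(z)=\mathbb Ef_k(V)$. Taylor's inequality gives
$|\mathbb Ef_k(V)-f_k(z)|\le\frac12L_k\mathbb E\|V-z\|^2\le\frac12e(Q)$.
\end{proof}

\section{Proposed Algorithm}\label{sec:alg}

\subsection{Overview of the Framework}

Every block keeps its own partition of $Z_k$ into dyadic cubes, called \textit{cells}. No tree is built in the joint space of the coupling variables. The outer loop evaluates the blocks and halves a working tolerance $\eta$. The inner loop chooses the cells to split and makes no evaluations.

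\subsection{Lower and Upper Bounding}

A \textit{configuration} $\xi=(x,Q_1,\dots,Q_K)$ consists of a point $x$ and one current cell $Q_k\ni x_{S_k}$ from each block. Its model value and error bound are
\[
g(\xi)=\sum_k\ell_{Q_k}(x_{S_k}),\qquad E(\xi)=\sum_ke(Q_k).
\]
For a minimizer $\hat\xi$ of $g$, with point $\hat x$, we take
\begin{equation}\label{eq:bounds}
\LB=g(\hat\xi),\qquad\UB=g(\hat\xi)+E(\hat\xi).
\end{equation}
Appendix~\ref{app:comp} explains how to optimize over configurations.

\subsection{Branching and Cell Processing}

When the error of a configuration is too large, it is not known which blocks ought to reduce it. The algorithm therefore gives each of its cells a \textit{credit} proportional to that cell's error. A cell is split when its accumulated credit $c(Q)$ reaches the price $M_k^{q-1}$, where $M_k-1$ is the number of earlier splits in its block. For $q=1$ all prices equal one. Algorithm~\ref{alg} gives the details.

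\begin{algorithm}[ht]
\caption{Blockwise Branch-and-Bound with Error Credits}\label{alg}
\KwIn{Blocks $(f_k,S_k,L_k)$, tolerance $\epsilon>0$, parameter $q\in[1,\infty)$}
Give each block the single cell $Z_k$ with credit $0$, and set $M_k\leftarrow1$\;
$\eta\leftarrow\frac12\sum_kn_kL_k$\;
\For{round $=1,2,\dots$}{
Evaluate the blocks, in parallel, at all new vertices of their cells\;
Build the models~\eqref{eq:model} on all cells, and compute $\hat\xi$, $\LB$, $\UB$ by~\eqref{eq:bounds}\;
\lIf{$\UB-\LB\le\epsilon$}{\Return{$\hat x,\LB,\UB$}}
\While{some $\xi=(x,Q_1,\dots,Q_K)$ satisfies $6E(\xi)>g(\xi)-\LB+\eta$}{
$\tau\leftarrow\min_k\,(M_k^{q-1}-c(Q_k))/e(Q_k)$\;
\For{$k=1,\dots,K$}{
$c(Q_k)\leftarrow c(Q_k)+\tau e(Q_k)$\;
\If{$c(Q_k)=M_k^{q-1}$}{
Split $Q_k$ into $2^{n_k}$ children, each with credit $0$ and the model of $Q_k$\;
$M_k\leftarrow M_k+1$\;}}}
$\eta\leftarrow\eta/2$\;}
\end{algorithm}

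Within the inner loop, $g$ uses the inherited models, whereas $E$ uses the sizes of the current cells. Prices never decrease, credits never exceed prices, and every inner iteration splits at least one cell.

\section{Theoretical Analysis}\label{sec:theory}

We first establish validity, then bound the number of evaluations, and finally compare this number with that of other algorithms. Assumption~\ref{as:smooth} is in force throughout.

\subsection{Validity Analysis of Lower Bounding}

For any partitions equipped with the models~\eqref{eq:model}, Lemma~\ref{lem:model} gives $g(\xi)\le f(x)\le g(\xi)+E(\xi)$. Consequently
\begin{equation}\label{eq:valid}
\LB\le f^\star\le f(\hat x)\le\UB,\qquad\Delta(\hat x)\le E(\hat\xi)=\UB-\LB .
\end{equation}
The next result replaces the consistency assumption of~\cite{FT}.

\begin{proposition}[Accuracy of the models]\label{prop:acc}
At the start of every round, every configuration satisfies
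\begin{equation}\label{eq:inv}
E(\xi)\le\tfrac12(\Delta(x)+\eta),
\end{equation}
and the bounds of that round satisfy $\UB-\LB\le\eta$. Every configuration selected by the inner loop satisfies
\begin{equation}\label{eq:viol}
E(\xi)>\tfrac1{12}(\Delta(x)+\epsilon).
\end{equation}
\end{proposition}

\begin{proof}
In the first round $E(\xi)=\eta/2$. Suppose that~\eqref{eq:inv} holds at the start of some round. With~\eqref{eq:valid}, it gives $E(\hat\xi)\le\frac12(E(\hat\xi)+\eta)$, so $\UB-\LB\le\eta$. In particular, the inner loop is reached only if $\eta>\epsilon$.

Lemma~\ref{lem:model} and~\eqref{eq:inv} also give
\[
f^\star+\tfrac12\Delta(x)-\tfrac12\eta\le g(\xi)\le f^\star+\Delta(x),
\]
and thus $f^\star-\eta/2\le\LB\le f^\star$. The displayed bounds persist during the inner loop, because children inherit their models. Throughout that loop, therefore,
\[
\tfrac12(\Delta(x)+\eta)\le g(\xi)-\LB+\eta\le\Delta(x)+\tfrac32\eta .
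\]
The left inequality proves~\eqref{eq:viol}. When the loop ends, the right inequality gives $E(\xi)\le\Delta(x)/6+\eta/4$ for all $\xi$. This implies~\eqref{eq:inv} with $\eta/2$ in place of $\eta$.
\end{proof}

\subsection{Convergence Analysis}

Fix an admissible $h$. Call a dyadic cube $Q\subseteq Z_k$, of any size, \textit{coarse} if
$e(Q)>\frac1{24}L_k\min_Qh_k^2$.
By~\eqref{eq:adm}, every configuration satisfies
\begin{equation}\label{eq:fine}
\sum_{k:\;Q_k\text{ not coarse}}e(Q_k)\le\tfrac1{24}(\Delta(x)+\epsilon).
\end{equation}

\begin{lemma}[Number of coarse cubes]\label{lem:coarse}
The number $R_k$ of coarse cubes in block $k$ is at most $2(4\sqrt D)^DJ(h_k)$.
\end{lemma}

\begin{proof}
If $Q$ is coarse, then $\min_Qh_k<\sqrt{6n_k}\,w(Q)$. Since $h_k$ is $1$-Lipschitz, $h_k<4\sqrt{n_k}\,w(Q)$ on all of $Q$. Almost every $z$ lies in exactly one dyadic cube of each size. Summing a geometric series gives
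\[
R_k=\int_{Z_k}\sum_{\text{coarse }Q\ni z}w(Q)^{-n_k}\,dz
\le\int_{Z_k}2\Bigl(\frac{4\sqrt{n_k}}{h_k(z)}\Bigr)^{n_k}dz.\qedhere
\]
\end{proof}

\begin{theorem}[Finite global convergence]\label{th:conv}
Algorithm~\ref{alg} is certified. It uses at most $2+\log_2(1+DL_\Sigma/\epsilon)$ rounds, and
\begin{equation}\label{eq:upper}
\|N\|_q\le5q\,(12\sqrt D)^D\,\Phi_q .
\end{equation}
\end{theorem}

\begin{proof}
Fix an admissible $h$. Each inner iteration distributes credit in proportion to $e(Q_k)$. By~\eqref{eq:viol} and~\eqref{eq:fine}, more than half of this credit goes to coarse cubes.

Consider the state after any finite number of iterations. No cube of block $k$ has received more than $M_k^{q-1}$, so the total credit issued is at most $2\sum_kR_kM_k^{q-1}$. On the other hand, the $j$th cube split in block $k$ received $j^{q-1}$, for $1\le j<M_k$. Adding $\sum_kM_k^{q-1}$ to both sides of the resulting inequality and applying H\"older's inequality, we obtain
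\[
\frac1q\|M\|_q^q\le\sum_k\sum_{j=1}^{M_k}j^{q-1}
\le\sum_k(2R_k+1)M_k^{q-1}
\le\|(2R_k+1)_k\|_q\,\|M\|_q^{q-1}.
\]
Lemma~\ref{lem:coarse} and $J(h_k)\ge1$ now give
$\|M\|_q\le5q(4\sqrt D)^D\|(J(h_k))_k\|_q$.

The number of splits is thus bounded, so every inner loop ends. By Proposition~\ref{prop:acc}, the algorithm stops no later than the first round with $\eta\le\epsilon$. This gives the bound on the rounds, and~\eqref{eq:valid} gives~\eqref{eq:cert}. Finally, the root and each split need at most $3^D$ evaluations, so $N_k\le3^DM_k$. Taking the infimum over $h$ proves~\eqref{eq:upper}.
\end{proof}

\subsection{Optimality Analysis}

The following assumptions are needed only to bound the cost of other algorithms from below.

\begin{assumption}[Slack]\label{as:slack}
For some $\lambda\in[\frac12,1)$, each $\nabla f_k$ is $\lambda L_k$-Lipschitz.
\end{assumption}

\begin{assumption}[A private variable with nonbinding bounds]\label{as:priv}
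Each block has a private variable $t_k$ such that $\partial f_k/\partial t_k\le0$ on the face $t_k=0$ and $\partial f_k/\partial t_k\ge0$ on the face $t_k=1$.
\end{assumption}

Assumption~\ref{as:slack} is the counterpart of the slack in~\cite{BCG,Zhao}. It can always be arranged by doubling valid bounds $L_k$.

Run any certified algorithm on $f$, and let $P_k$ be the set of points at which it evaluates block $k$. Suppose that blocks $\tilde f_k$ satisfy Assumption~\ref{as:smooth} and agree with $f_k$ on $P_k$. The algorithm returns the same output on their sum $\tilde f$, so
\begin{equation}\label{eq:fool}
\min\tilde f\ge\LB\ge f^\star-\epsilon .
\end{equation}
In particular each $P_k$ is nonempty, since otherwise a large constant could be subtracted from $f_k$.

We will convert the sets $P_k$ into an admissible tuple. The distance to $P_k$ is a natural candidate for $h_k$, but its integral loses a logarithm around every sample. We avoid this loss by using empty annuli in place of empty balls. Put $\Lambda=4e^{18/(1-\lambda)}$. A radius $r\in(0,\frac12]$ is \textit{free} at $z\in Z_k$ if no $p\in P_k$ satisfies $r/\Lambda\le\|p-z\|\le\Lambda r$. All sufficiently small radii are free at $z$. Let $\sigma_k(z)$ be the supremum of the free radii.

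\begin{lemma}[Lowering a block on an empty annulus]\label{lem:ann}
Suppose that Assumptions~\ref{as:slack} and~\ref{as:priv} hold and that $r$ is free at $z$. There are a function $\tilde f_k$ with $L_k$-Lipschitz gradient, equal to $f_k$ near $P_k$, and a point $y\in Z_k$ differing from $z$ only in $t_k$, such that
\[
\tilde f_k(y)\le f_k(z)-L_kr^2/64 .
\]
\end{lemma}

\begin{lemma}[Cost of the free radii]\label{lem:count}
The function $\bar h_k(z)=\inf_{y\in Z_k}\{\sigma_k(y)+\|z-y\|\}$ is $1$-Lipschitz and satisfies $0<\bar h_k\le\sigma_k$. Moreover,
$J(\bar h_k)\le(48\Lambda^6)^D|P_k|$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:proofs}. We also need a family of bump functions. For a closed convex set $\Gamma$ and $\rho>0$, let
\begin{equation}\label{eq:well}
W_{\Gamma,\rho}=-\frac{\rho^2}{16}(1-v)_+^2,\qquad v=\frac{\dist(\cdot,\Gamma)^2}{\rho^2}.
\end{equation}
The function $v$ is convex, its gradient is $2\rho^{-2}$-Lipschitz, and $\|\nabla v\|^2=4v/\rho^2$. Almost everywhere on $\{v<1\}$, the Hessian of $(1-v)^2$ equals $2\nabla v\nabla v^\top-2(1-v)\nabla^2v$ and has eigenvalues in $[-4\rho^{-2},8\rho^{-2}]$. Hence $\nabla W_{\Gamma,\rho}$ is $\frac12$-Lipschitz. Here and below we use that, on a convex body, the Lipschitz constant of a Lipschitz gradient is the essential supremum of the Hessian norm.

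\begin{theorem}[Instance optimality]\label{th:opt}
Suppose that Assumptions~\ref{as:smooth}--\ref{as:priv} hold. There is a constant $C$, depending only on $D$ and $\lambda$, such that
\begin{equation}\label{eq:char}
C^{-1}\Phi_q\le\OPT_q\le C\,\Phi_q\qquad\text{for all }\epsilon>0\text{ and }1\le q\le\infty .
\end{equation}
Algorithm~\ref{alg} satisfies
\begin{align}
\|N\|_1&\le C\,\OPT_1&&\text{when }q=1,\label{eq:total}\\
\|N\|_\infty&\le C(1+\ln K)\,\OPT_\infty&&\text{when }q=1+\lceil\ln K\rceil.\label{eq:busy}
\end{align}
Without Assumption~\ref{as:priv}, the same statements hold with $C\log(2+L_\Sigma/\epsilon)$ in place of $C$.
\end{theorem}

\begin{proof}
\textit{Lower bound in~\eqref{eq:char}.} Let $P_k$ be the evaluation sets of a certified algorithm. Fix $x$, choose a free radius $r_k$ at $x_{S_k}$ for each $k$, and apply Lemma~\ref{lem:ann} to all blocks. Since $t_k$ occurs only in block $k$, the resulting points $y_k$ are the restrictions of a single point of $[0,1]^n$. By~\eqref{eq:fool},
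\[
f^\star-\epsilon\le\sum_k\tilde f_k(y_k)\le f(x)-\frac1{64}\sum_kL_kr_k^2 .
\]
Taking suprema over the radii gives $\sum_kL_k\sigma_k(x_{S_k})^2\le64(\Delta(x)+\epsilon)$. By Lemma~\ref{lem:count}, the tuple $(\bar h_k/8)_k$ is admissible, and $J(\bar h_k/8)\le(384\Lambda^6)^DN_k$ for every $k$. Thus $\Phi_q\le(384\Lambda^6)^D\OPT_q$.

\textit{Lower bound without Assumption~\ref{as:priv}.} Let $d_k=\dist(\cdot,P_k)$ and fix $x$. In each block with $d_k(x_{S_k})>0$, choose $0<r_k<d_k(x_{S_k})$ and add $2(1-\lambda)L_kW_{\{x_{S_k}\},r_k}$ to $f_k$. This preserves Assumption~\ref{as:smooth} and the values on $P_k$. Applying~\eqref{eq:fool} and letting $r_k\uparrow d_k(x_{S_k})$ gives
\[
\sum_kL_kd_k(x_{S_k})^2\le\frac8{1-\lambda}(\Delta(x)+\epsilon).
\]
Put $\beta=\sqrt{1-\lambda}/4$ and $\delta=\sqrt{\epsilon/L_\Sigma}$. Then the functions $h_k=\min\{1,\beta\max\{d_k,\delta\}\}$ form an admissible tuple. Polar coordinates give
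\[
J(h_k)\le1+\beta^{-D}\sum_{p\in P_k}\int_{Z_k}\max\{\|z-p\|,\delta\}^{-n_k}dz
\le C\,N_k\log(2+L_\Sigma/\epsilon).
\]

\textit{Upper bound in~\eqref{eq:char}.} Fix an $h$ that is admissible for $f$, and split cells until none is coarse. This takes at most $R_k$ splits in block $k$. Consider the algorithm that evaluates the vertices of these fixed partitions and computes~\eqref{eq:bounds}. It returns these bounds if their gap is at most $\epsilon$, and otherwise runs Algorithm~\ref{alg}. It is certified by~\eqref{eq:valid}. On $f$, inequalities~\eqref{eq:valid} and~\eqref{eq:fine} give $E(\hat\xi)\le(E(\hat\xi)+\epsilon)/24$, so it returns at once. Its cost satisfies $N_k\le3^D(1+R_k)\le3(12\sqrt D)^DJ(h_k)$.

Finally, \eqref{eq:total} and~\eqref{eq:busy} follow from~\eqref{eq:upper} and the lower bounds above. For~\eqref{eq:busy} we use $\|N\|_\infty\le\|N\|_q$ and $\Phi_q\le K^{1/q}\Phi_\infty\le3\Phi_\infty$.
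\end{proof}

The perturbations in this proof vanish near the samples. The lower bounds therefore also apply to algorithms that receive derivatives with each evaluation.

\begin{theorem}[Sharpness]\label{th:sharp}
There is an absolute constant $c_0>0$ with the following properties.
\begin{enumerate}
\item[(a)] Let $K=2^T$ with $T\ge1$. For every certified algorithm there are $\epsilon>0$ and an instance with $K$ blocks, $D=2$ and one coupling variable, satisfying Assumptions~\ref{as:smooth}--\ref{as:priv} with $\lambda=\frac12$, on which
$\|N\|_\infty\ge c_0\log_2K\cdot\OPT_\infty$.
\item[(b)] For arbitrarily small $\epsilon$ and every certified algorithm there is an instance with $D=1$ and $L_\Sigma=11$, satisfying Assumptions~\ref{as:smooth} and~\ref{as:slack} with $\lambda=\frac12$, on which
$\|N\|_1\ge c_0\log(1/\epsilon)\,\OPT_1$.
\end{enumerate}
\end{theorem}

The two constructions are given in Appendix~\ref{app:proofs}.

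\section{Examples}\label{sec:ex}

\subsection{Problems with Quadratic Growth}

Let $\cov(Y,r)$ be the least number of balls of radius $r$ needed to cover $Y$.

\begin{corollary}\label{cor:growth}
Suppose that Assumption~\ref{as:smooth} holds and that, for some nonempty sets $Y_k\subseteq Z_k$ and some $\kappa\ge1$,
\begin{equation}\label{eq:growth}
\sum_kL_k\dist(x_{S_k},Y_k)^2\le\kappa\,\Delta(x)\qquad\text{for all }x .
\end{equation}
Let $j_\epsilon=\lceil\frac12\log_2(1+L_\Sigma/\epsilon)\rceil$. Then Algorithm~\ref{alg} with $q=1$ satisfies
\[
\|N\|_1\le5(72\sqrt{D\kappa})^D\sum_k\sum_{j=0}^{j_\epsilon}\cov(Y_k,2^{-j}).
\]
\end{corollary}

\begin{proof}
The functions $h_k=\min\{1,\max\{\dist(\cdot,Y_k)/\sqrt\kappa,\,2^{-j_\epsilon}\}\}$ form an admissible tuple. For $1\le j\le j_\epsilon$, the set $\{2^{-j}\le h_k<2^{1-j}\}$ is covered by $\cov(Y_k,2^{-j})$ balls of radius $3\sqrt\kappa\,2^{-j}$. It therefore contributes at most $(6\sqrt\kappa)^D\cov(Y_k,2^{-j})$ to $J(h_k)$. The set $\{h_k=1\}$ contributes at most one. Now apply Theorem~\ref{th:conv}.
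\end{proof}

For example, if $\Delta(x)\ge\mu\|x-x^\star\|^2$ with $\mu>0$, then~\eqref{eq:growth} holds with $Y_k=\{x^\star_{S_k}\}$ and $\kappa=\max\{1,\mu^{-1}\max_i\sum_{k:\,i\in S_k}L_k\}$. For fixed $D$, the cost is then
$O(\kappa^{D/2}K\log(2+L_\Sigma/\epsilon))$, however many coupling variables there are.

\subsection{Benchmark Functions}

Three of the benchmarks in~\cite{FT} consist of $K=n-1$ blocks on $[-2,2]^2$, with a common variable $s$ and a private variable $t$:
\[
\begin{array}{ll}
\text{ARWHEAD:}&(t^2+s^2)^2-4t+3,\\
\text{LIARWHD:}&4(t^2-s)^2+(t-1)^2,\\
\text{NONDIA:}&100(s-t^2)^2+(1-t)^2.
\end{array}
\]
For LIARWHD we add the remaining term $4(s^2-s)^2+(s-1)^2$ to one block. Every block is nonnegative and has a single zero, at which its Hessian is positive definite. This zero is $(s,t)=(0,1)$ for ARWHEAD and $(1,1)$ for the other two problems. The derivative in $t$ is negative at $t=-2$ and positive at $t=2$.

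Rescale the box, and let all $L_k$ equal twice the largest Lipschitz constant of a block gradient, say $L$. Then Assumptions~\ref{as:smooth}--\ref{as:priv} hold. By compactness, so does~\eqref{eq:growth}, with singletons $Y_k$ and with $\kappa$ independent of $n$.

Conversely, \eqref{eq:adm} at the minimizer forces $h_k(x^\star_{S_k})\le\delta:=\sqrt{2\epsilon/(KL)}$ for at least half of the blocks. For these blocks $h_k(z)\le\min\{1,\delta+\|z-x^\star_{S_k}\|\}$, so $J(h_k)=\Omega(\log(2+1/\delta))$. By Corollary~\ref{cor:growth} and Theorem~\ref{th:opt}, both $\OPT_1$ and the cost of Algorithm~\ref{alg} with $q=1$ are
\[
\Theta\bigl(n\log(2+n/\epsilon)\bigr).
\]

\section{Conclusion}\label{sec:con}

Crediting cells in proportion to their errors turns a conditional convergence guarantee into an instance-optimal evaluation bound. Under Assumptions~\ref{as:smooth}--\ref{as:priv}, the best possible ratio to the instance optimum is constant for the total cost and of order $\log K$ for the busiest block.

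Our constants are large: they grow at least exponentially with $D$, and the constant in Theorem~\ref{th:opt} also grows exponentially with $1/(1-\lambda)$. The evaluation bounds hold for every overlap pattern, but we prove a polynomial bound on the remaining computation only for bounded treewidth. The method has not been tested numerically.

\appendix

\section{Efficient Evaluation of the Lower Bounding Problem}\label{app:comp}

The bounding step and the inner test minimize $g-\theta E$ over configurations, with $\theta=0$ and $\theta=6$, respectively. For fixed cells, the feasible points form a box on which the objective is affine in each coordinate separately. The minimum is thus attained at a vertex. We may therefore restrict $x_i$ to the set $G_i$ of cell endpoints in coordinate $i$.

Let $m=\sum_kM_k$. Then $|G_i|\le m+1$, and $m\le\|N\|_1$ because the center of every split cube is evaluated. For each block and each point of $\prod_{i\in S_k}G_i$, tabulate the minimum of $\ell_Q-\theta e(Q)$ over the cells containing that point. This takes $O_D(m^{D+1})$ arithmetic operations in total.

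Join two variables when they share a block, and suppose that a tree decomposition of this graph of width $\omega$ is given. Then $D\le\omega+1$. Variable elimination~\cite{BB} minimizes the sum of the tables in $O_\omega((n+K)(m+1)^{\omega+1})$ operations. Since $n\le DK\le Dm$, each problem costs $O_\omega(\|N\|_1^{\omega+2})$ operations. There is at most one problem per split, plus two per round.

With $d_s$ coupling variables one can take $\omega<d_s+D$. For bounded $d_s$ and $D$, which is the setting targeted in~\cite{FT}, the computation is therefore polynomial in the numbers of evaluations and rounds.

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:ann}}

Drop the index $k$, so that $f$ denotes the block. We first find $\rho\in\{r/4,r\}$ and a point $y$, obtained from $z$ by changing $t$ by $\pm\rho$, such that
\begin{equation}\label{eq:step}
\nabla f(z)^\top(y-z)-\tfrac12\lambda L\rho^2\le-Lr^2/64 .
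\end{equation}
If $z_t\in[r/4,1-r/4]$, take $\rho=r/4$ and a sign that makes the first term nonpositive. Then~\eqref{eq:step} follows from $\lambda\ge\frac12$. If $z_t<r/4$, Assumptions~\ref{as:slack} and~\ref{as:priv} give $\partial_tf(z)\le\lambda Lr/4$. Increasing $t$ by $\rho=r\le\frac12$ is feasible and makes the left side at most $-\lambda Lr^2/4$. The case $z_t>1-r/4$ is symmetric.

Let $a=18/(1-\lambda)$ and $\psi(u)=(1-u^2)_+^2$, so that $|\psi'|\le2$ and $|\psi''|\le8$. Define
\begin{align*}
p(v)&=f(z)+\nabla f(z)^\top(v-z)-\tfrac12\lambda L\|v-z\|^2,\\
\chi(v)&=\psi\bigl(a^{-1}\ln(\|v-z\|/\rho)\bigr),\qquad\chi(z)=0,\\
\tilde f&=f+\chi\,(p-f).
\end{align*}
The support of $\chi$ lies in $\{r/\Lambda\le\|v-z\|\le\Lambda r\}$, so $\tilde f=f$ near $P$. Also $\chi(y)=1$, so~\eqref{eq:step} gives $\tilde f(y)=p(y)\le f(z)-Lr^2/64$.

It remains to check smoothness. With $d=\|v-z\|$, we have almost everywhere
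\[
|p-f|\le\lambda Ld^2,\quad\|\nabla(p-f)\|\le2\lambda Ld,\quad
\|\nabla\chi\|\le\frac2{ad},\quad\|\nabla^2\chi\|\le\frac{10}{ad^2}.
\]
The gradient of $\tilde f$ is Lipschitz, and the product rule gives, almost everywhere,
\begin{align*}
\|\nabla^2\tilde f\|&\le\|(1-\chi)\nabla^2f+\chi\nabla^2p\|+2\|\nabla\chi\|\,\|\nabla(p-f)\|+|p-f|\,\|\nabla^2\chi\|\\
&\le\lambda L(1+18/a)=\lambda(2-\lambda)L\le L .
\end{align*}
This completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:count}}

The Lipschitz property and $\bar h_k\le\sigma_k$ follow from the definition. Order $P_k$ by farthest-first traversal~\cite{Gonzalez}: $p_1$ is arbitrary, and $p_i$ maximizes the distance $\delta_i$ to $\{p_1,\dots,p_{i-1}\}$. Put $\delta_1=\infty$. The $\delta_i$ are positive and nonincreasing. For every $\tau>0$, each point of $P_k$ is within $\tau$ of some $p_i$ with $\delta_i>\tau$.

We claim that if $\bar h_k(z)<\tau\le1/(4\Lambda^2)$, then some $i\ge2$ satisfies
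\begin{equation}\label{eq:charge}
\delta_i\le4\Lambda^3\tau,\qquad\|z-p_i\|\le3\Lambda^3\delta_i .
\end{equation}
Choose $y$ with $\sigma_k(y)<\tau$ and $\|z-y\|<\tau$. Neither $\tau$ nor $2\Lambda^2\tau$ is free at $y$, although both are at most $\frac12$. Hence there are $p,p'\in P_k$ with
\[
\|p-y\|\le\Lambda\tau,\qquad2\Lambda\tau\le\|p'-y\|\le2\Lambda^3\tau .
\]
Thus $2\tau<\|p-p'\|\le3\Lambda^3\tau$. Replace each of $p,p'$ by a point of $\{p_i:\delta_i>\tau\}$ within distance $\tau$. The replacements are distinct and at most $4\Lambda^3\tau$ apart. The later of them, $p_i$, satisfies $\tau<\delta_i\le4\Lambda^3\tau$ and $\|z-p_i\|\le(2+2\Lambda^3)\tau$. This proves~\eqref{eq:charge}.

Since $P_k$ is finite, \eqref{eq:charge} cannot hold for arbitrarily small $\tau$. Hence $\bar h_k>0$. If $\bar h_k(z)\le1/(8\Lambda^2)$, take $\tau=2\bar h_k(z)$. Then, for some $i\ge2$, we have $\bar h_k(z)\ge\delta_i/(8\Lambda^3)$, and $z$ lies in the cube of side $6\Lambda^3\delta_i$ centered at $p_i$. Therefore
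\[
J(\bar h_k)\le(8\Lambda^2)^{n_k}+\sum_{i\ge2}(6\Lambda^3\delta_i)^{n_k}\Bigl(\frac{8\Lambda^3}{\delta_i}\Bigr)^{n_k}\le(48\Lambda^6)^D|P_k| ,
\]
as claimed.\qed

\subsection{Proof of Theorem~\ref{th:sharp}(a)}

The blocks are $f_k(s,t_k)$, with $L_k=1$. For a large integer $u$, put
\[
w_j=(8uK)^{-j},\qquad r_j=\frac{w_j}{8u}=Kw_{j+1},\qquad\epsilon=\frac{w_T^2}{100}.
\]
We construct an instance on which $\|N\|_\infty\ge Tu^2$ and $\Phi_\infty=O(u^2)$, with an absolute implied constant. The result then follows from~\eqref{eq:char}.

\paragraph{Construction.}
There are phases $j=0,\dots,T-1$. Phase $j$ begins with an $s$-interval $I_j$ of length $w_j$ and a set $A_j$ of $2^{T-j}$ blocks. Each $k\in A_j$ has a square $B_{jk}$ over $I_j$ on which $f_k$ is constant and whose interior contains no earlier query to block $k$. Initially $f_k=0$ and $B_{0k}=[0,1]^2$.

Answer the queries, one at a time, using the current functions. Continue until half of the blocks in $A_j$ have each received at least $u^2$ queries in this phase. These blocks form $A_{j+1}$. If the algorithm stops, or if some block reaches $Tu^2$ queries overall, we answer no more queries but complete all phases. In that case $A_{j+1}$ is any half of $A_j$ containing the blocks of $A_j$ with at least $u^2$ queries in phase $j$.

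At the end of the phase, draw $\bar s$ uniformly from the middle half of $I_j$. For $r\in\{r_j,w_{j+1}\}$, divide the strip $\{|s-\bar s|\le r\}$ of $B_{jk}$ into $w_j/(2r)$ squares. Call such a square \textit{empty} if its interior contains no query to block $k$. If the interior of $B_{jk}$ contains $\nu$ queries, the expected number of them in the strip is at most $4\nu r/w_j$. By Markov's inequality, the probability that no square is empty is at most $8\nu r^2/w_j^2$.

For $r=w_{j+1}$ this probability is at most $T/(8K^2)$. For $r=r_j$ and $k\in A_j\setminus A_{j+1}$ it is at most $1/8$. Hence, with probability at least $1-\frac18-\frac14$, both of the following hold:
\begin{itemize}
\item every block of $A_j$ has an empty square of half-width $w_{j+1}$;
\item at least $|A_j|/4$ blocks of $A_j\setminus A_{j+1}$ have an empty square of half-width $r_j$.
\end{itemize}
Fix such an $\bar s$. Select an empty square of half-width $r=r_j$ for the blocks in the second item, and one of half-width $r=w_{j+1}$ for the other blocks of $A_j$.

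Let $I_{j+1}$ have center $\bar s$ and length $w_{j+1}$. For $k\in A_{j+1}$, let $\Gamma_{jk}=B_{j+1,k}$ be the square over $I_{j+1}$ concentric with the selected square. For $k\in A_j\setminus A_{j+1}$, let $\Gamma_{jk}$ be the segment over $I_{j+1}$, parallel to the $s$-axis, through the center of the selected square. Add $W_{jk}=W_{\Gamma_{jk},r/2}$ to $f_k$.

Each $W_{jk}$ vanishes outside the interior of its empty square, so all earlier answers remain correct. It is added where $f_k$ is constant, so $\nabla f_k$ remains $\frac12$-Lipschitz. This gradient vanishes on the boundary of $[0,1]^2$, which gives Assumption~\ref{as:priv}.

The sets $\Gamma_{jk}$ are nested in $j$, and all the added functions can be minimized simultaneously. Phase $j$ therefore lowers the optimal value by at least $w_{j+1}^2/64>\epsilon$. By~\eqref{eq:fool}, the algorithm cannot stop while we are answering its queries. Either some block reaches $Tu^2$ queries early, or the block in $A_T$ receives at least $u^2$ queries in every phase. In both cases $\|N\|_\infty\ge Tu^2$ on the final instance.

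\paragraph{An admissible tuple.}
Let $i(k)$ be the largest $j\le T-1$ with $k\in A_j$. For $j\le i(k)$, set
\[
\theta_{jk}=(3/2)^{i(k)-j},\qquad a_{jk}=\min\{w_{j+1}/2,\dist(\cdot,\Gamma_{jk})\}.
\]
For $0\le j<T$, set $d_j(s)=\dist(s,I_{j+1})$ and $b_j=\min\{r_j/2,d_j\}$.

We have $\Delta=\sum_{j,k}(W_{jk}-\min W_{jk})$, and~\eqref{eq:well} gives
$W_{\Gamma,\rho}-\min W_{\Gamma,\rho}\ge\frac1{16}\min\{\rho,\dist(\cdot,\Gamma)\}^2$. Hence
\[
\sum_k\sum_{j\le i(k)}a_{jk}^2\le16\Delta,\qquad\sum_j|A_j|\,b_j^2\le64\Delta .
\]
In addition, $\sum_{k\in A_j}\theta_{jk}\le|A_j|\sum_{l\ge0}(3/4)^l=4|A_j|$. Define
\[
\beta=\frac{\max\{w_T,b_0,\dots,b_{T-1}\}}K,\qquad
\gamma_k=\max_{j\le i(k)}\max\bigl\{\beta,\ a_{jk},\ \min\{\sqrt{\theta_{jk}}\,r_j/2,\,d_j\}\bigr\}.
\]
Each $\gamma_k$ is $1$-Lipschitz, with values in $(0,1]$. The last entry in the maximum is at most $\sqrt{\theta_{jk}}\,b_j$, so
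\[
\sum_k\gamma_k^2\le(100\epsilon+64\Delta)+16\Delta+256\Delta\le400(\Delta+\epsilon).
\]
Thus $(\gamma_k/20)_k$ is admissible.

\paragraph{Its cost.}
The unit square is the union of the sets $B_{jk}\setminus\Gamma_{jk}$, $j\le i(k)$, and $\Gamma_{i(k),k}$. The last set is a segment or a square of side $w_T$, and contributes at most $K^2$ to $\int\gamma_k^{-2}$. We cover $B_{jk}\setminus\Gamma_{jk}$ by three parts.

First, the part with $d_j\ge\sqrt{\theta_{jk}}\,r_j/2$ contributes at most $4w_j^2/(\theta_{jk}r_j^2)=256u^2/\theta_{jk}$. These terms sum over $j$ to at most $768u^2$.

Second, the part with $d_j<\sqrt{\theta_{jk}}\,r_j/2$ and $\dist(\cdot,\Gamma_{jk})\ge w_{j+1}/2$ has area $O_K(w_jw_{j+1})$. There $\gamma_k\ge w_{j+1}/2$, so it contributes $O_K(u)$.

The third part is the collar $0<\dist(\cdot,\Gamma_{jk})<w_{j+1}/2$. Suppose that $\Gamma_{jk}$ is a square. Then $\gamma_k\ge w_{j+2}/2$ on the collar, through $a_{j+1,k}$ if $j+1<T$ and through $\beta$ if $j+1=T$. Also $\gamma_k\ge\dist(\cdot,\Gamma_{jk})$ there, and the level curves of this distance have length at most $8w_{j+1}$. The contribution is at most $32w_{j+1}/w_{j+2}=O_K(u)$.

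Suppose instead that $\Gamma_{jk}$ is a segment at height $\bar t$. Then $\gamma_k\ge\max\{|t-\bar t|,\beta(s)\}$ on the collar, so the contribution is at most $4\int_0^1ds/\beta(s)$. For $0\le l<T$, the interval $U_l=\{d_l<r_l/2\}$ has length at most $2r_l$. Put $U_{-1}=[0,1]$. On $U_{l-1}\setminus U_l$ we have $\beta\ge r_l/(2K)$, and on $U_{T-1}$ we have $\beta\ge w_T/K$. These sets cover $[0,1]$, and each contributes $O_K(u)$.

Altogether $J(\gamma_k/20)\le400\cdot768\,u^2+O_K(u)$. Taking $u$ large in terms of $K$ finishes the proof.\qed

\subsection{Proof of Theorem~\ref{th:sharp}(b)}

Let $m$ be a positive multiple of four. We use blocks $f_0,\dots,f_m$ of one common variable $s$, with $L_0=10$ and $L_k=1/m$ for $k\ge1$. Put $w_j=400^{-j}/2$ and $\epsilon=w_m^2$, so that $\log(1/\epsilon)=\Theta(m)$. Let $\varphi$ be the odd function with
\[
40\,\varphi(v)=\begin{cases}v,&0\le v\le\frac12,\\8(1-v)^2-12(1-v)^3,&\frac12\le v\le1,\\0,&v\ge1.\end{cases}
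\]
It is continuously differentiable, and $|\varphi''|\le\frac12$ almost everywhere.

\paragraph{Construction.}
Start with $f_0=\frac52(s-\frac12)^2$, with $f_k=0$ for $k\ge1$, and with $s_0=\frac12$. At the start of stage $j=0,\dots,m-1$, the interval $I_j=(s_j-w_j,s_j+w_j)$ contains at most $m/4$ queries. On $I_j$, each $f_k$ with $k\ge1$ is affine, and the objective equals $\frac52(s-s_j)^2$ plus a constant.

Answer the next $m/4$ queries, or all remaining ones if the algorithm stops sooner. At least $m/2$ blocks $k\ge1$ have no query in $I_j$. To exactly $m/2$ of them add
\[
\pm\frac{w_j^2}m\,\varphi\Bigl(\frac{s-s_j}{w_j}\Bigr),
\]
with a common sign. This preserves all answers and the bounds $|f_k''|\le L_k/2$. In particular $f''\ge\frac92$ almost everywhere.

On the middle half of $I_j$, the slope of the objective changes by $\pm w_j/80$. The minimizer thus moves to $s_{j+1}=s_j\mp w_{j+1}$, and the minimum falls by $\frac52w_{j+1}^2>\epsilon$. The two possible intervals $I_{j+1}$ are disjoint subsets of the middle half of $I_j$. We choose the sign for which $I_{j+1}$ contains at most $m/4$ queries.

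By~\eqref{eq:fool}, the algorithm cannot stop during a stage. It therefore makes at least $m^2/4$ queries on the final instance.

\paragraph{A short certificate.}
Evaluate each block $k\ge1$ at $s_m$ and $s_m+\sqrt\epsilon$. Evaluate block $0$ at $0$, $1$, $s_m$, and the points $s_m\pm\frac14\sqrt\epsilon\,(5/4)^i$, $i\ge0$, that lie in $[0,1]$. These are $O(m)$ evaluations.

Let $\tilde f$ satisfy Assumption~\ref{as:smooth} and have the same block values as the final instance at these points. The derivative of $\tilde f_k-f_k$ is $\frac32L_k$-Lipschitz. With $d=|s-s_m|$, the remainder formula for linear interpolation gives
\[
\sum_{k\ge1}|\tilde f_k(s)-f_k(s)|\le\tfrac34d(d+\sqrt\epsilon)\le\tfrac98d^2+\tfrac38\epsilon .
\]
The point $s$ lies between two samples of block $0$ that are at most $\frac14\max\{d,\sqrt\epsilon\}$ apart. Hence $|\tilde f_0(s)-f_0(s)|\le\frac18(d^2+\epsilon)$. Since $\Delta(s)\ge\frac94d^2$, it follows that $\tilde f\ge f^\star-\epsilon$ everywhere, while $\tilde f(s_m)=f^\star$.

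A certified algorithm can therefore make these evaluations, return $(s_m,f^\star-\epsilon,f^\star)$ if the values match, and run Algorithm~\ref{alg} otherwise. Thus $\OPT_1=O(m)$, and the ratio is $\Omega(m)=\Omega(\log(1/\epsilon))$.\qed

\end{document}
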